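\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\sc Denoising and Exact Minimax Estimation\\ in Partial Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax risk for the linear part of a partial linear model whose
nonparametric part ranges over an arbitrary star-shaped class. The errors are Gaussian with
variance $\sigma^2$, and the $p$ covariates are independent Gaussian processes with an
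arbitrary covariance $\Sigma$. Let $D$ be the minimax risk for denoising the class in the
quadratic norm defined by $\Sigma$, and let $N=\tr\Sigma-D/\sigma^2$. The minimax risk for the
coefficients is $p\sigma^2/N$, up to a factor that tends to one once $N$ exceeds
$p\|\Sigma\|_{\rm op}$ by logarithmic factors. The bounds are nonasymptotic, require no
smoothness, convexity or entropy condition, and extend to sub-Gaussian covariates in a smaller
range. For white covariates, efficient estimation is possible if and only if the class can be
denoised consistently, and the parametric rate is attainable if and only if some denoiser
improves on the raw data by a fixed fraction. When only a fraction $\alpha\to0$ of the wavelet
coefficients vanish, the minimax risk is $\pi^2p\sigma^2/(n\alpha^2\log(1/\alpha))$, which is of
smaller order than the variance of Huber's estimator. For fractional covariates and
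inhomogeneous Besov classes, all estimators linear in the responses lose a power of $n$.
\end{abstract}

\noindent{\it Keywords}: partial linear models, minimax denoising, M-estimation, semiparametric
efficiency, Fisher information, wavelet thresholding.

\section{Introduction}

Consider the partial linear model
\begin{equation}\label{plm}
y_i=X_i^T\beta+f(t_i)+u_i,\qquad t_i=i/n,\quad i=1,\dots,n,
\end{equation}
with unknown $\beta\in\R^p$, an unknown function $f$, and independent
$\mathcal N(0,\sigma^2)$ errors $u_i$. We ask how much precision is lost on $\beta$ when all
that is known about $f$ is that it belongs to a given class.

Since Engle et al.\ (1986), most work on this model has looked for conditions under which
nothing is lost. Rice (1986), Speckman (1988) and Wang, Brown and Cai (2011) give conditions
of smoothness. More recently, Gu et al.\ (2026), Gu (2026) and Hu and Simchi-Levi (2026) have
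obtained optimal rates in terms of the errors with which the nuisance functions can be learned.
These last results allow the covariates to have an unknown irregular trend, which we do not.
On the other hand, they concern the worst class of a given complexity and leave the constants
undetermined.

Our starting point is the paper of Gannaz (2007). She observed that the wavelet coefficients of
$f$ act as outliers in a linear regression, and that soft thresholding of these coefficients
amounts to Huber's M-estimation of $\beta$. Other thresholding rules give other M-estimators,
whose properties she left open. This correspondence between procedures raises two questions.
Which rule is best for $\beta$? And can an estimator of any other kind do better?

We answer both by showing that the correspondence holds between the two statistical problems
themselves. For white covariates our main result reads
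\begin{equation}\label{main}
\text{minimax risk for }\beta\ \sim\ \frac{p\,\sigma^2}{n-D/\sigma^2},
\end{equation}
where $D$ is the minimax risk for estimating $(f(t_1),\dots,f(t_n))$ in the model without
covariates. The class only has to be stable under shrinkage towards zero. In particular $f$
need not be consistently estimable, and the denominator may be of much smaller order than $n$.
For a linear space of dimension $d$ we have $D/\sigma^2=d$, and \eqref{main} is the usual count
of residual degrees of freedom. For correlated covariates the same formula holds with a
weighted denoising risk.

Several earlier results are close to \eqref{main}. Linear spaces of dimension proportional to
$n$ are treated by Cattaneo, Jansson and Newey (2018). For scalar problems, Bickel (1981) and
Bickel and Collins (1983) used the identity of Brown (1971) to relate minimax estimation of a
normal mean to the minimization of Fisher information in Huber (1964). Our lower bound is a
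direct extension of their idea. Donoho, Johnstone and Montanari (2013) relate minimax denoising
to the phase transitions of message passing algorithms. Donoho and Montanari (2016) and Bellec
and Zhang (2023) compute exact variances for estimators built from a convex loss or penalty. To
our knowledge, what is new here is that the lower bound can be attained for every star-shaped
class, although the minimax denoiser need not be coordinatewise, monotone or Lipschitz.

Section 2 describes the model and the two minimax problems. Section 3 links denoising to
M-estimation and states the proposition on which the upper bound rests. The main theorems are
in Section 4, and Section 5 works out three examples. All proofs are in the Appendix.

\section{The model in the wavelet domain}

\subsection{The setup}

Multiplying \eqref{plm} by an orthogonal matrix, for instance that of a discrete wavelet
transform, gives
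\begin{equation}\label{model}
Z=A\beta+\theta+\sigma\eps,\qquad \eps\sim\mathcal N(0,I_n).
\end{equation}
Here $A$ is the transformed $n\times p$ design and $\theta$ is the vector of coefficients of
$f$. We observe $(A,Z)$. The vector $\theta$ is deterministic and belongs to a nonempty set
$\Theta\subset\R^n$, and $\sigma$ is known. We write $|\cdot|$ for the Euclidean norm and assume:

\begin{description}
\item[(A1)] $\Theta$ is star-shaped, that is, $t\Theta\subset\Theta$ for $0\le t\le1$.
\item[(A2)] The columns of $A$ are $SG_1,\dots,SG_p$, where $S$ is a known $n\times n$ matrix
with $\|S\|_{\rm op}\le1$, and $G_1,\dots,G_p,\eps$ are independent standard Gaussian vectors.
\end{description}

We put $\Sigma=SS^T$. The bound on $S$ only fixes the unit in which $\beta$ is measured.
Covariates with an unknown polynomial trend, as in Gannaz (2007), are covered in Appendix A.

\subsection{The two minimax problems}

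For a radius $B\ge1$, the minimax risk for the linear part is
\[
R(\Theta)=\inf_{\hat\beta}\ \sup_{\theta\in\Theta,\ |\beta|\le\sigma B}
\E\,|\hat\beta(A,Z)-\beta|^2 .
\]
The minimax denoising risk of the class, and its \emph{residual dimension}, are
\[
D(\Theta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}
\E\,\big|S^T\big(\hat\theta(\theta+\sigma\eps)-\theta\big)\big|^2,
\qquad
N(\Theta)=\tr\Sigma-\frac{D(\Theta)}{\sigma^2}.
\]
Both infima are over all estimators. The identity denoiser has risk $\sigma^2\tr\Sigma$. Hence
$0\le N(\Theta)\le n$, and $\sigma^2N(\Theta)$ is the largest improvement on the raw data that a
denoiser can guarantee.

\section{Denoising and M-estimation}

Take $\sigma=1$ in this section. For a smooth map $\varphi:\R^n\to\R^n$ with Jacobian matrix
$\nabla\varphi$, write $\dv_S\varphi=\tr(\nabla\varphi\,S)$. To a denoiser $\hat\theta$ we
associate the map $\varphi(y)=S^T(y-\hat\theta(y))$. By the identity of Stein (1981),
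\begin{equation}\label{stein}
\E\,|S^T(\hat\theta(\theta+\eps)-\theta)|^2
=\tr\Sigma-\E\,\big(2\dv_S\varphi-|\varphi|^2\big)(\theta+\eps).
\end{equation}
With one covariate $A=SG$, the same map defines the estimating equation $G^T\varphi(Z-Ab)=0$.
This is Huber's equation when $\hat\theta$ is soft thresholding. A formal linearization gives
its root the variance $|\varphi|^2/(\dv_S\varphi)^2$, which is at most
$1/(2\dv_S\varphi-|\varphi|^2)$ when the latter is positive. Comparison with \eqref{stein}
suggests the variance $1/N(\Theta)$.

This argument is only heuristic. Identity \eqref{stein} controls the mean of the divergence,
whereas the precision of the root depends on its realized value. For a general denoiser the two
are unrelated: the whole improvement may come from an event of small probability. The next
proposition replaces the statement on the mean by one that fails with exponentially small
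probability. It holds simultaneously for many classes, translations and noise levels, which are
indexed by a label $\ell$.

\begin{proposition}\label{field}
Let $\Theta_1,\dots,\Theta_M$ satisfy {\rm(A1)}, let $\|S\|_{\rm op}\le1$, and put
$N_k=N(\Theta_k)$ and $N_*=\min_kN_k$. Let $\cL$ be a finite set, and suppose that
\[
L\ge\max\{\log|\cL|,\ 2\log(1+n^4)\},\qquad \eta:=(L/N_*)^{1/3}\le1/32 .
\]
To each $\ell\in\cL$ attach an index $k(\ell)$, a finitely supported law $\nu_\ell$ on
$\Theta_{k(\ell)}$, a vector $v_\ell\in\R^n$ and a number $t_\ell\in[0,3\eta]$. Let $P$ be the
law of $(\ell,U)$ obtained by drawing $\ell$ uniformly, then $\theta\sim\nu_\ell$, and then
$U\sim\mathcal N(\theta+v_\ell,I_n+t_\ell\Sigma)$.

There is a smooth map $\chi:\R^n\to\R^n$ with bounded derivatives such that $|\chi|\le1$,
$|\dv_S\chi|\le2n$ and
\[
P\Big(\dv_S\chi(U)<(1-14\eta)\sqrt{N_{k(\ell)}}\Big)\le e^{-L}.
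\]
\end{proposition}

By the minimax theorem it is enough to construct an estimator for each finitely supported
prior. The construction has three steps, carried out separately for each coordinate $\beta_j$.
\begin{enumerate}
\item Treat the contribution of the other covariates as an unknown translation of $\Theta$, and
apply Proposition \ref{field} to a net of such translations.
\item Smooth $\chi$ over a range of noise levels. This gives a map $\psi$ and an estimating
function $T(b)=G_j^T\psi(Z-bSG_j)$.
\item Locate the change of sign of $T$ from coarse to fine scales, adding noise to the data at
the coarse scales.
\end{enumerate}

\section{Minimax properties}

The accuracy of our formula depends on the ratio of $N(\Theta)$ to
\[
\Lambda=p\log(e+nB^2/p)+\log^2(enB).
\]

\begin{theorem}\label{gauss}
There are universal constants $c,C>0$ with the following properties. Assume {\rm(A1)} and
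{\rm(A2)}, and write $N=N(\Theta)$.
\begin{enumerate}
\item[(i)] We always have $\displaystyle R(\Theta)\ge\frac{p\sigma^2}{N+\pi^2p/B^2}$.
\item[(ii)] If $\Lambda\le cN$, then
$\displaystyle R(\Theta)\le\frac{p\sigma^2}{N}\Big(1+C(\Lambda/N)^{1/3}\Big)$.
\item[(iii)] Let $\Theta_1,\dots,\Theta_M$ satisfy {\rm(A1)}, let $N_*=\min_kN(\Theta_k)$, and
suppose that $\Lambda+\log M\le cN_*$. There is a single estimator such that, for every $k$,
\[
\sup_{\theta\in\Theta_k,\ |\beta|\le\sigma B}\E\,|\hat\beta-\beta|^2
\le\frac{p\sigma^2}{N(\Theta_k)}\Big(1+C\Big(\frac{\Lambda+\log M}{N_*}\Big)^{1/3}\Big).
\]
\end{enumerate}
\end{theorem}

Thus $R(\Theta)\sim p\sigma^2/N(\Theta)$ whenever $\Lambda=o(N)$, uniformly in the class and in
the covariance. Part (iii) says that adaptation to $e^{o(N_*)}$ classes costs nothing, even in
the constant. These may be classes of different regularities or in different bases.

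\subsection{Non-Gaussian covariates}

When the residual dimension is not too small, the result does not depend on the law of the
design. Consider the following weaker form of (A2). It includes randomized binary treatments
and linear processes with bounded innovations.
\begin{description}
\item[(A2$'$)] As in (A2), except that the entries $g$ of $G_1,\dots,G_p$ are only assumed to be
independent, centered, of unit variance, and such that $\E e^{tg}\le e^{K^2t^2/2}$ for all real
$t$.
\end{description}

\begin{theorem}\label{subgauss}
Theorem \ref{gauss} holds under {\rm(A1)} and {\rm(A2$'$)}, with $\Lambda$ replaced by
$\Lambda+n^{3/4}\log^2(enB)$ and with constants depending only on $K$.
\end{theorem}

Parts (i) and (ii) now give necessary and sufficient conditions for the two classical goals of
semiparametric estimation.

\begin{corollary}\label{criteria}
Assume {\rm(A1)} and {\rm(A2$'$)} with $\Sigma=I_n$. Let $B$ and $K$ be fixed, and let $p=o(n)$.
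If $D(\Theta_n)/(n\sigma^2)\to d\in[0,1]$, then
\[
\frac{n\,R(\Theta_n)}{p\sigma^2}\longrightarrow\frac1{1-d}\in[1,\infty].
\]
Consequently the efficient risk $(1+o(1))p\sigma^2/n$ is attainable if and only if
$D(\Theta_n)=o(n\sigma^2)$. The rate $p\sigma^2/n$ is attainable if and only if
$\limsup D(\Theta_n)/(n\sigma^2)<1$.
\end{corollary}

\section{Examples}

Every exact evaluation of a denoising risk, such as those of Donoho and Johnstone (1994) for
$\ell_r$ balls, now gives an exact risk for $\beta$. We take $B$ and $\sigma$ fixed throughout
this section.

\subsubsection*{Example 1: a bounded function}

Suppose only that $|f|\le\tau\sigma$, in the setting of Corollary \ref{criteria}. Then $d$ is
the minimax risk for a standard normal mean restricted to $[-\tau,\tau]$. Bickel (1981) showed
that $1-d\sim\pi^2/\tau^2$ as $\tau\to\infty$. Ordinary least squares has maximal asymptotic
variance $\sigma^2(1+\tau^2)/n$ per coordinate. For large $\tau$ it can therefore be improved by
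a factor $\pi^2$, and by no more, without any regularity of $f$.

\subsubsection*{Example 2: almost all coefficients are outliers}

Let $\Theta_\alpha$ be the set of vectors with at least $\alpha n$ zero coordinates. The other
coordinates are arbitrary.

\begin{theorem}\label{outliers}
Assume {\rm(A2)} with $\Sigma=I_n$. If $\alpha\to0$ and
$p\log n+\log^2n=o(n\alpha^2\log(1/\alpha))$, then
\[
R(\Theta_\alpha)\sim\frac{\pi^2\,p\,\sigma^2}{n\,\alpha^2\log(1/\alpha)} .
\]
\end{theorem}

For Huber's estimator with threshold $\lambda\sigma$ and very large outliers, the classical
asymptotic variance per coordinate is at least
\[
\frac{\sigma^2(1-\alpha)\lambda^2}{n\alpha^2\,\P(|\eps_1|\le\lambda)^2}
\ge\frac{\pi(1-\alpha)\sigma^2}{2n\alpha^2}.
\]
So no choice of threshold gives the optimal order. D'Orsi, Novikov and Steurer (2021) proved
that $p/(n\alpha^2)$ is the optimal order when one only knows that $\alpha n$ errors are bounded.
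The gain here comes from the Gaussian noise that is added to the outliers as well. Our proof
exploits it by deconvolution, as Cai and Jin (2010) and Kotekal and Gao (2025) do in estimating
a null distribution.

\subsubsection*{Example 3: Besov classes and fractional covariates}

Let $n$ be a power of two. Index the wavelet coefficients by levels $0\le j<\log_2n$, with $2^j$
coefficients at level $j$, and leave the scaling coefficient unconstrained. For $0<r<\infty$ and
$s>1/r$, a ball of the Besov space $\mathcal B^s_{r,\infty}$ corresponds to
\[
\Theta=\big\{\theta:\ \|\theta_{j\cdot}\|_r\le C_f\sqrt n\,2^{-j(s+1/2-1/r)}\ \text{for all }j\big\}.
\]
Let the covariates be independent Gaussian wavelet series of regularity $H$, the usual wavelet
analogue of fractional Brownian motion. That is, $\Sigma$ is diagonal, with entries
$n2^{-j(2H+1)}$ at level $j$ and $n$ for the scaling coefficient. We keep these natural units
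and do not normalize $S$. Put $s'=s-(1/r-1/2)_+$.

\begin{theorem}\label{besov}
Let $p$ and $C_f>0$ be fixed, and let $0<H<s'+1/2$. Then
\[
R(\Theta)\sim\frac{p\sigma^2}{N(\Theta)}\asymp n^{-1+2H/(2s+1)} .
\]
If $r<2$, every estimator that is affine in $Z$, with coefficients depending arbitrarily on $A$,
has maximal risk at least a constant times $n^{-1+2H/(2s'+1)}$.
\end{theorem}

Spline, kernel and difference-based estimators with fixed tuning are all affine in $Z$.
Nonlinear methods are thus needed for the linear part of the model, as they are for $f$ (Donoho
and Johnstone, 1998). This contrasts with the near optimality of affine estimators of a linear
functional over a convex class (Donoho, 1994). In that setting the design is fixed, so the worst
$f$ may depend on it.

\section*{Conclusion}

For covariates whose fluctuations are independent of $f$, the cost of the nonparametric part is
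described by a single number, its minimax denoising risk. Our estimators use the knowledge of
$\sigma$ and $S$ and are obtained by duality, and we make no claim about their computational
cost. The theorems do not cover $p$ comparable to $N$, nor covariates with an unknown trend as
irregular as $f$.

\section{Appendix}

\subsection*{Appendix A. Discussion of the assumptions}

\paragraph{The class.}
Assumption (A1) holds for balls of norms and quasi-norms, for sparse and tree-structured
classes, and for shape constraints that form a cone. It ensures that adding noise to the data
and rescaling gives a model of the same kind.

\paragraph{The number of covariates.}
Let $\Theta$ be a linear space and $\Sigma=I_n$. As $B\to\infty$ the minimax risk tends to the
least squares risk $p\sigma^2/(N-p-1)$. The formula $p\sigma^2/N$ therefore cannot hold in
general unless $p=o(N)$.

\paragraph{Trends in the covariates.}
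Suppose that the columns of $A$ are $g_j+SG_j$, with unknown $g_j$ in a known subspace $V$, and
that $\Theta+V=\Theta$. Theorems \ref{gauss} and \ref{subgauss} remain valid uniformly in the
$g_j$. For the lower bound take $g_j=0$. For the upper bounds let $\Pi$ be the projection on
$V^\perp$, and replace $(A,Z)$ by $(\Pi A,\ \Pi Z+\sigma(I_n-\Pi)\eps')$, with $\eps'$ a fresh
standard Gaussian vector. This is model \eqref{model} with $\Pi S$ in place of $S$.

The residual dimension has not decreased. To see this, take $\sigma=1$ and use \eqref{brown}
below. Given a prior, replace $\theta$ by $\Pi\theta$ plus an independent Gaussian vector in $V$
whose variance tends to infinity. The Fisher information with weight $\Sigma$ then tends to that
of $\Pi(\theta+\eps)$. The score of $\Pi(\theta+\eps)$ is a conditional expectation of the
projected score of $\theta+\eps$. So the limit is at most the information of $\theta+\eps$ with
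weight $\Pi\Sigma\Pi$.

\subsection*{Appendix B. Proofs of the main results}

We rescale so that $\sigma=1$. The symbols $\eps',\eps''$ denote standard Gaussian vectors
independent of everything else. We write $I(\cdot\,;\cdot)$ for mutual information and $\KL$ for
relative entropy. Since the losses are convex, randomized estimators may be used freely.

\subsubsection*{B.1. Preliminary results and the lower bound}

We need the following classical form of the minimax theorem.

\begin{lemma}\label{minimax}
Let $(P_\vartheta)$ be mutually absolutely continuous laws, and consider a loss
$w(\vartheta)|a-T(\vartheta)|^2$ with $w>0$ and $T$ finite-dimensional. The minimax risk equals
the supremum of the Bayes risks of finitely supported priors.
\end{lemma}

\begin{proof}
Let $r$ exceed this supremum, and fix $\vartheta_0$. The estimators in $L^2(P_{\vartheta_0})$
whose risk at $\vartheta$ is at most $r$ form a convex set. It is closed by Fatou's lemma, hence
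weakly closed, and it is weakly compact when $\vartheta=\vartheta_0$. By the minimax theorem for
finite parameter sets, finitely many of these sets always intersect. So they all do.
\end{proof}

For a random vector $U$ with a smooth positive density $m$, let
$J(U)=\E|S^T\nabla\log m(U)|^2$. Adding an independent vector to $U$ does not increase $J$. Under
any prior we have $\E[\eps\mid\theta+\eps]=-\nabla\log m(\theta+\eps)$, where $m$ is the density
of $\theta+\eps$. The Bayes denoising risk is therefore $\tr\Sigma-J(\theta+\eps)$, which is
Brown's identity. By Lemma \ref{minimax},
\begin{equation}\label{brown}
N(\Theta)=\inf_\nu J(\theta+\eps),\qquad\theta\sim\nu,
\end{equation}
where $\nu$ may range over all priors on $\Theta$ or only over the finitely supported ones.

Suppose that (A1) holds and that $\zeta$ is a centered nondegenerate Gaussian vector,
independent of $\theta$, with covariance at most $aI_n$ for some $a\ge1$. Then
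\begin{equation}\label{scale}
J(\theta+\zeta)\ge J(\theta+\sqrt a\,\eps)=a^{-1}J(\theta/\sqrt a+\eps)\ge N(\Theta)/a .
\end{equation}

We use two more classical facts. Let $U$ have a finite second moment and an independent
nondegenerate Gaussian summand, and let $X\sim\mathcal N(0,\Sigma)$ be independent of $U$. De
Bruijn's identity states that
\begin{equation}\label{debruijn}
I(X;U+\sqrt\eta X)=\frac12\int_0^\eta J(U+\sqrt tX)\,dt .
\end{equation}
The inequality of Talagrand (1996) states that any law $\mu$ can be coupled with a Gaussian law
$\gamma$ of covariance at most $aI_n$ at mean squared distance at most $2a\KL(\mu\|\gamma)$.

\begin{proof}[Proof of part (i) of Theorems \ref{gauss} and \ref{subgauss}]
Draw $\theta$ from a finitely supported prior. Independently, draw the coordinates of $\beta$
from the density proportional to $\cos^2(\pi\sqrt p\,b/(2B))$ on $|b|\le B/\sqrt p$. This density
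has Fisher information $\pi^2p/B^2$. Once $\theta$ is integrated out, the Fisher information of
the data for $\beta_j$ is
\[
\E\big((SG_j)^T\nabla\log m(\theta+\eps)\big)^2=J(\theta+\eps).
\]
By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $\beta_j$ is at least the
inverse of the sum of these two informations. Sum over $j$ and use \eqref{brown}. Neither (A1)
nor the normalization of $S$ was used.
\end{proof}

\subsubsection*{B.2. Proof of Proposition \ref{field}}

We first show that the bound \eqref{brown} survives any change of measure of relative entropy
$o(N_*)$. Using a transportation inequality for such a purpose goes back to Marton (1986).

\begin{lemma}\label{robust}
In the setting of Proposition \ref{field}, let $(\ell,U)$ have a law $Q$ with $\KL(Q\|P)\le L$,
and put $U'=U+\sqrt\eta\,\eps'$. Then $J(U')\ge(1-12\eta)\,\E_QN_{k(\ell)}$.
\end{lemma}

\begin{proof}
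Draw $\theta$ from its conditional law given $(\ell,U)$ under $P$. This does not change the
relative entropy. By the chain rule, the law of $U$ given $(\ell,\theta)$ has mean relative
entropy at most $L$ with respect to $\mathcal N(\theta+v_\ell,I_n+t_\ell\Sigma)$. Talagrand's
inequality with $a=2$ gives a representation
\[
U=\theta+v_\ell+\zeta+h,\qquad \zeta\mid(\ell,\theta)\sim\mathcal N(0,I_n+t_\ell\Sigma),
\qquad \E|h|^2\le4L .
\]
Put $\omega=\sqrt\eta\,\eps''-h$ and $W=U'+\omega$. Given $\ell$, the vector $W-v_\ell$ is the sum
of $\theta\in\Theta_{k(\ell)}$ and an independent Gaussian vector with covariance at most
$(1+5\eta)I_n$. Let $X\sim\mathcal N(0,\Sigma)$ be independent of all these variables. By
\eqref{scale} and \eqref{debruijn},
\[
I(X;W+\sqrt\eta X\mid\ell)\ge\frac{\eta\,\E_QN_{k(\ell)}}{2(1+6\eta)} .
\]
On the other hand, data processing, the chain rule and the independence of $X$ give
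\begin{align*}
I(X;W+\sqrt\eta X\mid\ell)&\le I(X;\,U'+\sqrt\eta X,\ell,\omega)\\
&\le I(X;U'+\sqrt\eta X)+I(X,\,U'+\sqrt\eta X;\ \ell,\omega)\\
&=I(X;U'+\sqrt\eta X)+I(U';\ell,\omega).
\end{align*}
The first term is at most $\eta J(U')/2$, by \eqref{debruijn}. The second is at most
\[
\log|\cL|+I(h;\omega\mid\ell)\le L+\frac{\E|h|^2}{2\eta}\le\frac{3L}\eta .
\]
Therefore $J(U')\ge(1-6\eta)\E_QN_{k(\ell)}-6L/\eta^2$. Finally $L/\eta^2=\eta N_*$.
\end{proof}

\paragraph{Duality.}
Let $\Phi$ be the convex set of continuous maps $\varphi:\R^n\to\R^n$ with $|\varphi|\le n^2$. For
$\varphi\in\Phi$ define
\[
\bar\varphi(y)=\E\varphi(y+\sqrt\eta\,\eps'),\qquad
w(y)=1+\E|\varphi(y+\sqrt\eta\,\eps')|^2,\qquad
V_\varphi=2\dv_S\bar\varphi-w .
\]
Gaussian integration by parts gives
\begin{equation}\label{ipp}
\dv_S\bar\varphi(y)=\eta^{-1/2}\,\E\big[(S^T\eps')^T\varphi(y+\sqrt\eta\,\eps')\big].
\end{equation}
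So $V_\varphi(y)$ is bounded and continuous in $y$, and concave in $\varphi$.

Let $\mathcal Q=\{Q:\KL(Q\|P)\le L\}$, which is convex and weakly compact. For $Q\in\mathcal Q$
put $g(U')=\eta^{-1/2}S^T\E[\eps'\mid U']$. The map $g$ is continuous and satisfies
$\E|g(U')|^2=J(U')$ and $\E|g(U')|^4\le3n^2/\eta^2$. By \eqref{ipp},
\[
\E_QV_\varphi(U)=J(U')-\E|g(U')-\varphi(U')|^2-1 .
\]
Take for $\varphi$ the projection of $g$ on the ball of radius $n^2$. The middle term is then at
most $\E|g(U')|^4/n^4\le3$, because $\eta\ge n^{-1/3}$. By Lemma \ref{robust},
\[
\min_{Q\in\mathcal Q}\ \sup_{\varphi\in\Phi}\
\E_Q\big[V_\varphi(U)-(1-12\eta)N_{k(\ell)}\big]\ge-4 .
\]
This expectation is affine and continuous in $Q$ on a compact convex set, and concave in
$\varphi$. The theorem of Fan (1953) therefore allows us to exchange the minimum and the
supremum. We obtain one $\varphi$ for which the expectation is at least $-5$ for all
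$Q\in\mathcal Q$.

The event $\{V_\varphi(U)<(1-12\eta)N_{k(\ell)}-5\}$ has $P$-probability less than $e^{-L}$.
Otherwise $P$ conditioned on this event would belong to $\mathcal Q$, a contradiction. Since
$\eta N_*\ge5$, outside this event we have
\begin{equation}\label{amgm}
2\dv_S\bar\varphi(U)\ge w(U)+(1-13\eta)N_{k(\ell)}\ge2(1-13\eta)\sqrt{w(U)N_{k(\ell)}} .
\end{equation}

\paragraph{Normalization.}
Put $\chi=\bar\varphi/\sqrt w$. This map is smooth with bounded derivatives, and $|\chi|\le1$.
Moreover
\[
\dv_S\chi=\frac{\dv_S\bar\varphi}{\sqrt w}-\frac12(\nabla\log w)^TS\chi .
\]
The vector $\sqrt\eta\,\nabla\log w(y)$ is the mean of a law whose density with respect to the
standard Gaussian law is at most $1+n^4$. By Talagrand's inequality its squared norm is at most
$2\log(1+n^4)\le L$. Thus $|\nabla\log w|\le\sqrt{L/\eta}=\eta\sqrt{N_*}$. Together with
\eqref{amgm}, this gives the probability bound in the proposition. By \eqref{ipp} and the
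Cauchy--Schwarz inequality, $|\dv_S\chi|\le\sqrt{n/\eta}+\eta\sqrt n\le2n$ everywhere. \qed

\subsubsection*{B.3. The estimating function}

We now turn to part (iii) of Theorems \ref{gauss} and \ref{subgauss}. Part (ii) is the case
$M=1$. Under (A2) we put $K=1$, and under (A2$'$) the letter $\Lambda$ denotes the enlarged
quantity of Theorem \ref{subgauss}. Constants depend only on $K$. Set
\[
L=C_0(\Lambda+\log M),\qquad \eta=(L/N_*)^{1/3},\qquad q=20\log(enB),\qquad
\rho=12K\sqrt{q/N_*}.
\]
The constant $C_0$ is taken large enough for the inequalities below. Then $c$ is taken so small
that $\eta\le1/32$. We have $p\le L\le n$ and $225q^2\le L$. Since $\eta N_*=L/\eta^2$, we also
have
\begin{equation}\label{window}
(2\rho)^2\le\eta/(4q).
\end{equation}

There is a constant $C_1$ such that $\|A\|_{\rm op}\le C_1\sqrt n$ with probability at least
$1-e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). Let $\mathcal B$ be the centered ball of radius
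$C_1B\sqrt n$ in a fixed subspace of dimension at most $p$. We study the model with one covariate
\begin{equation}\label{scalar}
Z=\beta SG+U_0,\qquad U_0=\theta+v+\eps .
\end{equation}
Here $(k,\beta,\theta,v)$ has a known finitely supported law with $\theta\in\Theta_k$ and
$v\in\mathcal B$, and is independent of $(G,\eps)$. We may regard $G$ as observed, since it can be
drawn from its conditional law given $SG$.

\begin{lemma}\label{slope}
There is a continuous map $\psi$ with $|\psi|\le1$ and the following property. Put
$T(b)=G^T\psi(Z-bSG)$ and $\xi=G^T\psi(U_0)$. For each $\delta$ with $0<|\delta|\le2\rho$, with
probability at least $1-2e^{-q}$,
\begin{equation}\label{good}
\sign(\delta)\,\big(T(\beta+\delta)-\xi\big)\le-(1-16\eta)\sqrt{N_k}\,|\delta| .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the divergence.}
Apply Proposition \ref{field} to labels made of three parts: a value of $k$ with positive
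probability, a point of a $\sqrt p$-net of $\mathcal B$, and one of the numbers $3\eta i/n$ with
$0\le i\le n$. Take for $\nu_\ell$ the law of $\theta$ given $k$. The net can be chosen with at
most $(1+2C_1B\sqrt{n/p})^p$ points. Hence $2+2p+2\log|\cL|\le L$ if $C_0$ is large.

We extend the conclusion to every $t\in[0,3\eta]$ and to the actual $v$. Round $t$ up to a grid
value $t'$, and round $v$ to a point $v'$ of the net. The density of $\mathcal N(0,I_n+t\Sigma)$
is at most $(1+1/n)^{n/2}$ times that of $\mathcal N(0,I_n+t'\Sigma)$. With the Cauchy--Schwarz
inequality, this gives for every Borel set $E$
\[
\mathcal N(\theta+v,I_n+t\Sigma)(E)\le e^{(1+p)/2}\,\mathcal N(\theta+v',I_n+t'\Sigma)(E)^{1/2}.
\]
Average over $(k,\theta,v)$, use Jensen's inequality, and bound the contribution of the selected
label by the sum over all labels. We get
\begin{equation}\label{allt}
\P\Big(\dv_S\chi(U_0+\sqrt t\,S\eps')<(1-14\eta)\sqrt{N_k}\Big)
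\le e^{(1+p)/2}\big(|\cL|e^{-L}\big)^{1/2}\le e^{-L/4}.
\end{equation}
Define
\[
\psi(y)=\frac1\eta\int_\eta^{2\eta}\E\,\chi(y+\sqrt u\,S\eps')\,du .
\]
Let $0\le t\le\eta$. By \eqref{allt}, Jensen's inequality and the bound $|\dv_S\chi|\le2n$, the
positive part of $(1-14\eta)\sqrt{N_k}-\dv_S\psi(U_0+\sqrt t\,S\eps')$ has mean at most
$3ne^{-L/4}\le e^{-q}$. Since $\eta\sqrt{N_*}\ge1$, Markov's inequality yields
\begin{equation}\label{divpsi}
\P\Big(\dv_S\psi(U_0+\sqrt t\,S\eps')<(1-15\eta)\sqrt{N_k}\Big)\le e^{-q}.
\end{equation}

In the next two steps we show that
\begin{equation}\label{expansion}
T(\beta+\delta)=\xi-\delta\,\dv_S\psi(U_1)+\mathcal R,\qquad
\|\mathcal R\|_q\le\tfrac13\,\eta\,|\delta|\sqrt{N_*},
\end{equation}
with $U_1=U_0-\delta SG$ under (A2) and $U_1=U_0$ under (A2$'$). The lemma then follows from
\eqref{divpsi}, with $t=\delta^2$ or $t=0$, and from Markov's inequality for $|\mathcal R|^q$. In
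both steps we condition on $U_0$ and write $\tau=|\delta|/\sqrt\eta$. By \eqref{window},
$\tau\sqrt q\le1/2$.

\medskip
\emph{Step 2: Gaussian covariates.}
Put $F(G)=\psi(U_0-\delta SG)$. Its ordinary divergence is $\dv F(G)=-\delta\dv_S\psi(U_1)$. Let
$F=\sum_{i\ge0}F_i$ be its expansion in Hermite polynomials, grouped by degree. The identity in
\eqref{expansion} holds with
\[
\mathcal R=G^T\big(F_0-\psi(U_0)\big)+\sum_{i\ge1}\big(G^TF_i-\dv F_i\big).
\]
The constant $F_0$ is given by the integral that defines $\psi(U_0)$, with the interval of
integration shifted by $\delta^2$. Hence $|F_0-\psi(U_0)|\le2\tau^2$.

For each $u$, the function $G\mapsto\E_{\eps'}\chi(U_0-\delta SG+\sqrt u\,S\eps')$ is the image of
a map bounded by one under the Ornstein--Uhlenbeck operator with correlation
$|\delta|/\sqrt{u+\delta^2}\le\tau$. Hence $\E|F_i|^2\le\tau^{2i}$. The variable
$G^TF_i-\dv F_i$ lies in the Wiener chaos of degree $i+1$, and its second moment is
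\[
\E|F_i|^2+\E\tr\big((\nabla F_i)^2\big)\le(i+1)\,\E|F_i|^2 .
\]
On the chaos of degree $d$ we have $\|\cdot\|_q\le(q-1)^{d/2}\|\cdot\|_2$ (Janson, 1997,
Theorem 5.10). Therefore
\[
\|\mathcal R\|_q\le2\tau^2\sqrt q+\sum_{i\ge1}\sqrt{i+1}\,q^{(i+1)/2}\tau^i\le5q\tau
=\frac{5q}{\sqrt L}\,\eta\,|\delta|\sqrt{N_*},
\]
which proves \eqref{expansion}.

\medskip
\emph{Step 3: sub-Gaussian covariates.}
Fix $u\in[\eta,2\eta]$. Put $a=\delta/\sqrt u$, so that $|a|\le\tau$, and
$\chi_u(z)=\chi(U_0+\sqrt u\,Sz)$. Let $z$ be an independent standard Gaussian vector and set
\[
e_G(z)=\exp\big(-a\,z^TG-a^2|G|^2/2\big)-1+a\,z^TG .
\]
Then $T(\beta+\delta)$ is the average over $u$ of
\[
G^T\E_z\chi_u(z-aG)=G^T\E_z\chi_u(z)-a\,G^TH_uG+\mathcal R_u,
\]
where $H_u=\E_z[\chi_u(z)z^T]$ and $\mathcal R_u=\E_z[G^T\chi_u(z)\,e_G(z)]$. The first term
averages to $\xi$. By integration by parts, $a\tr H_u$ averages to $\delta\dv_S\psi(U_0)$. The
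Frobenius norm of $H_u$ is at most one, by Bessel's inequality. The Hanson--Wright inequality
(Vershynin, 2018, Theorem 6.2.1) therefore gives $\|G^TH_uG-\tr H_u\|_q\le Cq$.

To bound $\mathcal R_u$, let $G'$ be an independent copy of $G$ and put $x=G^TG'$. A direct
computation gives $\E_z[e_G(z)e_{G'}(z)]=e^{a^2x}-1-a^2x$. Let $h$ satisfy
$\|h(G)\|_{q/(q-1)}\le1$. The Cauchy--Schwarz inequality in $z$, followed by H\"older's
inequality, gives
\[
\big(\E[h(G)\mathcal R_u]\big)^2\le\E\big[h(G)h(G')\,x\,(e^{a^2x}-1-a^2x)\big]
\le\tau^4\,\|x\|_{6q}^3\,\big\|e^{\tau^2|x|}\big\|_{2q}.
\]
The variable $x$ is a sum of $n$ independent centered sub-exponential variables. Hence
$\E e^{\lambda x}\le e^{C\lambda^2n}$ for $|\lambda|\le1/C$, and $\|x\|_{6q}\le C\sqrt{nq}$. Now
$\tau^2\le Cq/L$ and $L\ge C_0n^{3/4}q^2/400$. So $q\tau^2$ and $q\tau^4n$ are as small as we wish,
and the last norm above is bounded by a constant. Taking the supremum over $h$ gives
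$\|\mathcal R_u\|_q\le C\tau^2(nq)^{3/4}$. Altogether,
\[
\frac{\|\mathcal R\|_q}{\eta|\delta|\sqrt{N_*}}
\le\frac{Cq}{\sqrt L}+\frac{Cq^{5/4}n^{3/4}}{\eta^2N_*}
\le\frac{Cq}{\sqrt L}+\frac{Cq^{5/4}n^{3/4}}{L}\le\frac13
\]
when $C_0$ is large.
\end{proof}

\subsubsection*{B.4. Proof of the upper bounds in Theorems \ref{gauss} and \ref{subgauss}}

\paragraph{One update.}
In model \eqref{scalar}, map a starting value $b_0$ to
\[
b_1=b_0+\frac12\int_{b_0-\rho}^{b_0+\rho}\sign T(b)\,db .
\]
Let $\Delta$ be the Lebesgue measure of $\{\delta\in[-2\rho,2\rho]:\delta\,T(\beta+\delta)\ge0\}$.
Suppose that $|b_0-\beta|\le\rho$. With $\sign(\beta-b)$ in place of $\sign T(b)$, the update would
return $\beta$ exactly. Hence $|b_1-\beta|\le\Delta$. This bound is deterministic, so $b_0$ may
depend on the data.

If $\delta$ satisfies \eqref{good} and $\delta\,T(\beta+\delta)\ge0$, then $\delta$ lies between
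$0$ and $\xi/((1-16\eta)\sqrt{N_k})$. Thus
\[
\Delta\le\frac{|\xi|}{(1-16\eta)\sqrt{N_k}}+\Delta',
\]
where $\Delta'$ is the measure of the set of $\delta$ at which \eqref{good} fails. We have
$\Delta'\le4\rho$, and $\E\Delta'\le8\rho e^{-q}$ by Lemma \ref{slope} and Fubini's theorem. Since
$|\psi|\le1$ and $G$ is independent of $U_0$, we have $\E\xi^2\le1$ and
$\P(|\xi|>x)\le2e^{-x^2/(2K^2)}$. Using $1-16\eta\ge1/2$, $\rho\le1$ and $N_k\le n$, we obtain
\begin{equation}\label{update}
\P(\Delta>\rho/2)\le34e^{-q},\qquad
\big\|\sqrt{N_k}\,\Delta\big\|_2\le\frac1{1-16\eta}+6\sqrt n\,e^{-q/2}.
\end{equation}

\paragraph{From coarse to fine scales.}
Suppose that $|\beta|\le B$. Let $i_0$ be the least integer with $2^{i_0}\rho\ge B$, so that
$i_0\le2nB$. For $0\le i\le i_0$ put $Z^{(i)}=2^{-i}(Z+\sqrt{4^i-1}\,\eps')$. By (A1), this vector
follows model \eqref{scalar} with $(\beta,\theta,v)$ divided by $2^i$. It has its own update and
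its own variable $\Delta_i$, which satisfies \eqref{update}.

Start at scale $i_0$ from the value $0$. At each scale $i\ge1$, apply the update and use twice the
result as the starting value at scale $i-1$. Let $\hat\beta$ be the result of the update at scale
$0$, projected on $[-B,B]$. If $\Delta_i\le\rho/2$ for all $i\ge1$, then every starting value is
within $\rho$ of its target, and $|\hat\beta-\beta|\le\Delta_0$. Since $e^{-q}=(enB)^{-20}$ and
$\eta\ge1/n$,
\begin{equation}\label{onecoef}
\big\|\sqrt{N_k}\,(\hat\beta-\beta)\big\|_2
\le\frac1{1-16\eta}+6\sqrt n\,e^{-q/2}+2B\sqrt{34\,n\,i_0\,e^{-q}}\le1+C\eta .
\end{equation}

\paragraph{All coordinates.}
Return to model \eqref{model}. Take any finitely supported prior on triples $(k,\beta,\theta)$
with $|\beta|\le B$ and $\theta\in\Theta_k$, and use the loss $N_k|\hat\beta-\beta|^2$. Fix $j$ and
condition on the matrix $A_{-j}$ of the other columns.

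If $\|A_{-j}\|_{\rm op}\le C_1\sqrt n$, we are in model \eqref{scalar} with $v=A_{-j}\beta_{-j}$.
By \eqref{onecoef}, the conditional Bayes risk for $\beta_j$ is at most $1+C\eta$. Otherwise it is
at most $nB^2$, and this case contributes at most $nB^2e^{-n}\le\eta$. The Bayes rule
$\E[N_k\beta_j\mid A,Z]/\E[N_k\mid A,Z]$ is jointly measurable and attains all these conditional
risks. Summing over $j$, the Bayes risk is at most $p(1+C\eta)$. Lemma \ref{minimax} now gives
part (iii). \qed

\subsubsection*{B.5. Proof of Theorem \ref{outliers}}

By Theorem \ref{gauss} it suffices to prove that
$N(\Theta_\alpha)\sim n\alpha^2\log(1/\alpha)/\pi^2$. In this proof $\gamma\in(0,1)$ is fixed, and
it tends to zero at the end of each part.

\paragraph{Lower bound on $N$.}
Put $\omega^2=(1-\gamma)\log(1/\alpha)$ and $\lambda=\alpha\omega/\pi$. The Fej\'er kernel
\[
F(x)=\frac2\pi\int_0^\omega\Big(1-\frac u\omega\Big)\cos(ux)\,du
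=\frac{2(1-\cos\omega x)}{\pi\omega x^2}
\]
is nonnegative, has integral $2$, and satisfies $F(0)=\omega/\pi$. Define
\[
\psi(y)=\gamma\arctan y+\frac2\pi\int_0^\omega\Big(1-\frac u\omega\Big)e^{u^2/2}\,\frac{\sin uy}u\,du .
\]
For $Y\sim\mathcal N(x,1)$ we have $\E\psi'(Y)=F(x)+\gamma\,\E(1+Y^2)^{-1}$.

Write $\psi(y)=\gamma\arctan y+\int_0^yF+\psi_1(y)$. Then $\psi_1$ is $2/\pi$ times the sine
transform of $(1-u/\omega)(e^{u^2/2}-1)/u$ on $[0,\omega]$. This function vanishes at both ends,
and its derivative is bounded by $2e^{\omega^2/2}$. Integration by parts gives
$|\psi_1(y)|\le C\omega^2e^{\omega^2/2}(1+y^2)^{-1/2}$. Hence
\[
\psi(y)^2\le(1+2\gamma)^3+\frac{C_\gamma\,\omega^4e^{\omega^2}}{1+y^2}.
\]
Since $\lambda\omega^4e^{\omega^2}\to0$, for small $\alpha$ and all $x$ we get
\[
\E\big[2\lambda\psi'(Y)-\lambda^2\psi(Y)^2\big]\ge2\lambda F(x)-(1+2\gamma)^3\lambda^2 .
\]
Apply \eqref{stein} to the coordinatewise denoiser $y-\lambda\psi(y)$. At least $\alpha n$
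coordinates have $x=0$, so $N(\Theta_\alpha)\ge(2-(1+2\gamma)^3)\,n\alpha^2\omega^2/\pi^2$.

\paragraph{Upper bound on $N$.}
Now put $\omega^2=(1+\gamma)^2\log(1/\alpha)$, $\kappa=(1+2\gamma)\alpha\omega/\pi$ and
$b=\frac\kappa2e^{-\kappa^2/(2\gamma)}$. We discretize a Laplace law near the origin:
\[
\mu(dx)=\frac\kappa2e^{-\kappa|x|}\,dx
+b\,e^{-\gamma x^2/2}\Big(\frac{2\pi}\omega\sum_{j\in\mathbb Z}\delta_{2\pi j/\omega}(dx)-dx\Big).
\]
This measure is nonnegative because $\kappa|x|\le\kappa^2/(2\gamma)+\gamma x^2/2$. Its atom at
zero is $(1+2\gamma+o(1))\alpha$. Its convolution with the standard normal density is $m_0+m_1$,
where the Laplace part $m_0$ satisfies $|m_0'|\le\kappa m_0$ and
$m_0(y)\ge\frac\kappa2e^{-\kappa(|y|+1)}$. By Poisson summation,
\[
m_1(y)=\frac b{\sqrt{1+\gamma}}\;e^{-\gamma y^2/(2+2\gamma)}
\sum_{j\ne0}\exp\Big(\frac{\mathrm ij\omega y-j^2\omega^2/2}{1+\gamma}\Big).
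\]
Therefore
\[
|m_1(y)|+|m_1'(y)|\le C_\gamma\,\kappa\,\omega\,\alpha^{(1+\gamma)/2}(1+|y|)\,e^{-\gamma y^2/(2+2\gamma)} .
\]
It follows that $m_1/m_0\to0$ uniformly, that the mass of $\mu$ tends to one, and that
\[
\int m_1'^2/m_0\le C_\gamma\,\kappa\,\omega^2\alpha^{1+\gamma}=o(\kappa^2).
\]
Draw the coordinates of $\theta$ independently from the normalized $\mu$. Then
$J(\theta+\eps)\le(1+o(1))n\kappa^2$. Our hypothesis implies $\alpha n\ge n^{1/3}$ for large $n$,
so $\P(\theta\notin\Theta_\alpha)=o(1/n)$ by Chernoff's bound.

Take any denoiser with maximal risk $D'$ on $\Theta_\alpha$, and project it on the ball of radius
$2\sqrt n$ around the observation. Its loss does not increase when $|\eps|\le2\sqrt n$, and it is
always at most $(2\sqrt n+|\eps|)^2$. Its Bayes risk is thus at most $D'+o(1)$. By Brown's
identity, $N(\Theta_\alpha)\le(1+o(1))n\kappa^2+o(1)$. \qed

\subsubsection*{B.6. Proof of Theorem \ref{besov}}

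\paragraph{The residual dimension.}
Put $\tau_j=C_f\sqrt n\,2^{-j(s+1/2)}$. The constraint at level $j$ reads
$2^{-j}\sum_k|\theta_{jk}|^r\le\tau_j^r$. Let $N^{(j)}$ be the residual dimension of this subset
of $\R^{2^j}$ for the identity covariance. Product estimators and product priors show that the
denoising risk is additive over levels. The free scaling coefficient contributes nothing to $N$,
so
\[
N(\Theta)=\sum_jn2^{-j(2H+1)}N^{(j)} .
\]
Level $j$ contains the cube $[-\tau_j,\tau_j]^{2^j}$. The cosine prior of B.1 then gives
$N^{(j)}\le2^j\min(1,\pi^2/\tau_j^2)$.

Let $j_*$ be the first level with $\tau_j^r\le1/2$, so that $2^{j_*}\asymp n^{1/(2s+1)}$. At this
level at least half of the coefficients lie in $[-1,1]$. Apply \eqref{stein} to the rule
$y-\frac14\max(-1,\min(1,y))$. This gives
\[
N^{(j_*)}\ge2^{j_*}\Big(\tfrac14\P(|1+\eps_1|\le1)-\tfrac1{16}\Big)\ge2^{j_*}/20 .
\]
As $0<H<s+1/2$, level $j$ contributes at most $Cn2^{-2Hj_*}2^{-a|j-j_*|}$ for some $a>0$. Hence
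$N(\Theta)\asymp n2^{-2Hj_*}\asymp n^{1-2H/(2s+1)}$, which tends to infinity.

\paragraph{The minimax risk.}
Part (i) of Theorem \ref{gauss} holds for any $S$, and gives $R(\Theta)\ge(1-o(1))p/N(\Theta)$.
For the upper bound, fix an integer $m$ and discard the scaling coefficient and the levels below
$j_*-m$. The remaining model has residual dimension $N'\ge(1-C2^{-am})N(\Theta)$. Its covariance
has norm $v\asymp n2^{-j_*(2H+1)}$, with constants depending on $m$.

Divide the design by $\sqrt v$ and multiply $\beta$ by $\sqrt v$. Then (A2) holds, the residual
dimension is $N'/v\asymp n^{1/(2s+1)}$, and $\Lambda=O(\log^2n)$ for the radius
$\max(1,B\sqrt v)$. Part (ii) gives $R(\Theta)\le(1+o(1))p/N'$. Now let $m\to\infty$.

\paragraph{Affine estimators.}
Let $r<2$. Given $A$, the risk of an affine estimator is a quadratic function of $(\beta,\theta)$.
Its average under a centered prior thus depends only on the covariance of the prior, as in Donoho
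and Johnstone (1998). Take $\beta=(\pm B,0,\dots,0)$. Independently at each level, set one
uniformly chosen coefficient to $\pm C_f\sqrt n\,2^{-js'}$ and the others to zero. All signs are
independent and uniform. Give the scaling coefficient an arbitrarily large variance.

The coefficients are uncorrelated, with variance $C_f^2n2^{-j(2s'+1)}$ at level $j$. Replace the
prior by the Gaussian prior with the same covariance, and apply the van Trees inequality to
$\beta_1$. The maximal risk is at least
\[
\Big(B^{-2}+\sum_j\frac{n2^{-2Hj}}{1+C_f^2\,n2^{-j(2s'+1)}}\Big)^{-1}\asymp n^{-1+2H/(2s'+1)},
\]
because $0<H<s'+1/2$. \qed

\end{document}
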